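# Resilient Pole Placement by Static Feedback: The Cost of Actuation-Sensing-Communication Co-Design for Structured Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many feedback links a structured linear system with $n\ge7$ states needs so that, after any $k$ actuator, sensor or link failures, a real static gain can still place all of its poles. Actuators and sensors are dedicated and may be repeated. The property is required for almost all realizations, and the gain is unbounded and may depend on the failure. Pequito, Khorrami, Krishnamurthy and Pappas studied the weaker requirement that no failure create a fixed mode. If that requirement takes $\ell$ links, we prove that static pole placement takes between $\max\{n+k,\ell\}$ and $n+12\ell$ links, for every zero pattern. Thus the $n$ links that pole placement always needs are paid for once, whereas replicating a design pays for them $k+1$ times. For connected symmetric patterns with all self-loops and $k\le n-4$, the optimum lies between $n+k$ and $n+2k+3$. When actuators and sensors are also counted, the optimum is $\Theta(n+c)$, where $c$ is the optimal fixed-mode cost, and it is at most $2n+5\sqrt{(k+1)n}+12c$. A star network shows that the coefficient $2$ cannot be lowered. There $c=3(k+1)$, yet even static stabilization of almost all realizations requires $n+k-1$ actuators and sensors. A power grid model illustrates the construction.

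## I. Introduction

A networked controller acts through sensors, actuators and communication links, any of which can break or be disabled. Pequito, Khorrami, Krishnamurthy and Pappas [1] asked for the cheapest such architecture that survives $k$ failures when only the zero pattern of the plant is known. Their criterion is that no failure creates a structurally fixed mode. For plants whose state digraph is spanned by disjoint cycles, their solution consists of $k+1$ copies of an optimal failure-free design. If the digraph is also strongly connected, this uses $k+1$ links, whatever the number $n$ of states.

The controllers in [1] are static, and the stated purpose of removing fixed modes is to place the closed-loop poles arbitrarily. It is well known, however, that the absence of fixed modes [2], [3] guarantees pole placement only by *dynamic* compensators; see the discussion in [4]. A static gain needs at least $n$ free entries, so $k+1$ copies of a static design contain at least $(k+1)n$ links. This leaves a wide gap between the cost computed in [1] and the cost of reaching its goal by replication. We determine the true cost up to a constant factor for every zero pattern.

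Other work on sparse or resilient architectures also uses structural criteria: fixed modes in [5], [6], generic rank in [7], and controllability in [8]. Static pole placement has mainly been studied for plants that are generic among *all* matrices. For those, Wang [9] proved that real pole placement is possible when the product of the numbers of inputs and outputs exceeds $n$. See [10], [11] for proofs by linearization at a degenerate gain, and [12] for decentralized gains. Sparse plants form a null set, to which these theorems do not apply. The results in [13], [14] on prescribed spaces of gains are over the complex numbers. The closest result to our construction is that of Farahat and Ledermann [15]: a nonderogatory matrix can be bordered by a free row and column so as to have any characteristic polynomial. We need a version in which almost half of the border, selected by an adversary, is frozen. For general zero patterns, we know of no earlier bound better than replication.

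Our contributions are as follows. They concern $n\ge7$, almost all realizations, and unbounded real gains chosen after the failure is known.

(*i*) If $\ell$ links are needed to avoid fixed modes under $k$ failures, then static pole placement under $k$ failures needs between $\max\{n+k,\ell\}$ and $n+4\ell+8k+6$ links. For plants spanned by disjoint cycles, a design with at most $n+\ell+7k+6$ links is found in polynomial time.

(*ii*) For the objective of [1], which counts all components, the optimum is $\Theta(n+c)$, where $c$ is the optimum of [1]. When $c=o(n)$ it is at most $(2+o(1))n$, and the constant $2$ is best possible.

(*iii*) On a star network, even static stabilization needs $n+k-1$ actuators and sensors, whereas $2(k+1)$ suffice to avoid fixed modes.

(*iv*) As a tool, we prove that every minor of the eigenvector matrix is generically nonzero for every strongly connected pattern with a self-loop and a cycle cover. The implication from a large Galois group to nonvanishing eigenvector minors appears in Emmrich [16]. We obtain the required symmetry for these patterns from Harris's uniform position theorem [17].

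Section II states the problem and Section III collects the known results that we use. Section IV presents the results, Section V gives an example, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

Consider the plant and static feedback
$$x[t+1]=Ax[t]+Bu[t],\qquad y[t]=Cx[t],\qquad u[t]=Ky[t],$$
with $x[t]\in\mathbb R^n$. Write $[n]=\{1,\dots,n\}$. A *pattern* $\bar A\subseteq[n]^2$ is a set of matrix positions, and a *realization* is a real matrix that vanishes outside $\bar A$. "Almost all" means outside a proper algebraic subset.

As in [1], a *design* consists of actuators, sensors and links. Each actuator drives one state and each sensor measures one state. Several devices may be attached to the same state. A link joins a sensor to an actuator and frees the corresponding entry of $K$, and no sensor-actuator pair is joined twice. A link from a sensor at state $j$ to an actuator at state $i$ has *position* $(i,j)$.

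A *failure* removes at most $k$ components in total, and a removed device takes its links with it. If $E$ is the set of positions of the surviving links, the attainable closed-loop matrices $A+BKC$ are exactly
$$A+G,\qquad G\in\mathbb R^E,$$
where $\mathbb R^E$ denotes the real matrices supported on $E$.

*Definition 1:* A design is said to have one of the following properties if the corresponding condition holds for almost all realizations $A$ and every failure:

- *$k$-resilient*: the matrices $A+G$, $G\in\mathbb R^E$, have no common eigenvalue;
- *$k$-stabilizing*: some $A+G$, $G\in\mathbb R^E$, has all eigenvalues in the open unit disc;
- *$k$-assignable*: every real monic polynomial of degree $n$ equals $\det(zI-A-G)$ for some $G\in\mathbb R^E$. ◇

The first property is the constraint of the co-design problem $\mathcal P_2$ in [1]. The third implies the other two. Let $\ell$ be the least number of links in a $k$-resilient design, and $c$ the least total number of actuators, sensors and links. We address the following problem.

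$\mathcal P$: Given $\bar A$ and $k\ge0$, determine the least number $\ell^{\rm pp}$ of links, and the least total number $c^{\rm pp}$ of components, in a $k$-assignable design. ∘

*Remark 1:* The architecture is fixed in advance, while the gain may depend on the realization, the failure and the target polynomial. Resilient fixed modes in [1] likewise range over gains separately for each failure. We do not study the different problem of finding one gain that stabilizes under all failures. ◇

## III. Preliminaries and terminology

The digraph of a pattern has an arc $j\to i$ for each position $(i,j)$. A *cycle cover* is a family of disjoint cycles, self-loops allowed, that contains every vertex. Equivalently, it is a perfect matching of rows to columns. The plants for which [1] solves the co-design problem are those satisfying the following assumption.

**A1** The pattern $\bar A$ has a cycle cover. ◇

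A strongly connected component (SCC) is a *source* if no arc enters it from another SCC, and a *sink* if no arc leaves it. Let $s$ be the larger of the numbers of sources and sinks of $\bar A$. For a pattern or matrix $M$, let $M_{-h}$ be obtained by deleting row $h$ and column $h$.

We use three known results.

**(F1)** (Eswaran and Tarjan [18].) The digraph of $\bar A$ can be made strongly connected by adding at most $s$ arcs, which can be found in polynomial time.

**(F2)** (Frobenius–König.) An $N\times N$ pattern has no perfect matching if and only if it is disjoint from some rectangle $R\times Z$ with $|R|+|Z|=N+1$.

**(F3)** (Harris; see [17, Ch. III, §1].) Let $\Gamma\subset\mathbb P^r(\mathbb C)$, $r\ge2$, be an irreducible, possibly singular, curve of degree $N$ that lies in no hyperplane. As a hyperplane varies among those transverse to $\Gamma$, the monodromy group of its $N$ intersection points with $\Gamma$ is the full symmetric group.

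The monodromy group in (F3) does not change when the hyperplanes are restricted to a nonempty Zariski-open set.

## IV. Resilient co-design for static pole placement

The construction selects one state $h$, the *hub*, and places links in row $h$ and column $h$. A row alone has only $n$ positions, so each would need $k+1$ links. A row and a column together have $2n-2$ off-diagonal positions. We will arrange that *any* $n+2$ of them, together with $(h,h)$, suffice for pole placement. One spare link can then replace any lost one.

Section IV-A identifies the property of $A_{-h}$ that makes this possible. Section IV-B enforces the property under failures and bounds the number of links. Section IV-C counts actuators and sensors as well.

### A. Pole placement from part of one row and one column

*Definition 2:* A square matrix is *spectrally uniform* if its eigenvalues are distinct and every minor, of every order, of its complex eigenvector matrix is nonzero. ◇

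This does not depend on the order or scaling of the eigenvectors. Although it imposes exponentially many conditions, it holds for very sparse matrices.

*Theorem 1:* Let $\bar M$ be an $N\times N$ pattern, $N\ge2$, that is strongly connected and has a cycle cover and at least one self-loop. Then almost all realizations of $\bar M$ are spectrally uniform. ◇

*Theorem 2:* Let $A\in\mathbb R^{n\times n}$ be such that $A_{-h}$ is spectrally uniform. Let $E$ contain $(h,h)$ and any $n+2$ off-diagonal positions from the union of row $h$ and column $h$. Then every real monic polynomial of degree $n$ equals $\det(zI-A-G)$ for some $G\in\mathbb R^E$. ◇

Theorem 2 places no condition on the entries of $A$ in row $h$ and column $h$.

### B. The number of links

We must make the pattern outside the hub satisfy the hypotheses of Theorem 1 after every failure. Strong connectivity is obtained by a suitable choice of hub.

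*Lemma 1:* There are a state $h$ and a set $E_1$ of at most $s+1$ positions such that $(\bar A\cup E_1)_{-h}$ is strongly connected. They can be found in polynomial time. ◇

The cycle cover is harder to obtain when **A1** fails. A resilient design has a cycle cover after each failure, but different failures may route it through $h$ along different arcs. The next lemma shows that $2k+1$ links, fixed in advance, can bypass the hub in all cases.

*Lemma 2:* Let $\mathcal L$ be a multiset of positions such that $\bar A\cup\mathcal L$ has a cycle cover whenever at most $3k$ elements of $\mathcal L$ are deleted. For every $h$ there is a multiset $\mathcal B$ of $2k+1$ positions such that $(\bar A\cup\mathcal L\cup\mathcal B)_{-h}$ has a cycle cover whenever at most $k$ elements in total are deleted from $\mathcal L$ and $\mathcal B$. ◇

**Procedure 1**: Let $n\ge7$, and let $f\ge0$ be an integer parameter. Every link below receives its own actuator and its own sensor.

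1. Take $h$ and $E_1$ from Lemma 1. Place $k+1$ links at each position of $E_1$, at $(h,h)$, and at one other diagonal position.
2. Under **A1**, fix a cycle cover of $\bar A$. Unless it covers $h$ by a self-loop, place $k+1$ links on the arc from the predecessor of $h$ to its successor. If **A1** fails, let $\mathcal L$ consist of three copies of the link positions of a $k$-resilient design with $\ell$ links. Place links at $\mathcal L$ and at the multiset $\mathcal B$ of Lemma 2.
3. Let $\mu=\lceil(f+1)/(n-3)\rceil$. Among the $2n-2$ off-diagonal positions in row $h$ and column $h$, choose $n+1$ and place $\mu$ links at each. Distribute $f+1$ more links over the other $n-3$ positions, with at most $\mu$ at each. ∘

Taking $f=k$ gives the main result.

*Theorem 3:* Let $\bar A$ be any pattern on $n\ge7$ states, and let $k\ge0$.

(*a*) We have
$$\max\{n+k,\ \ell\}\ \le\ \ell^{\rm pp}\ \le\ n+4\ell+8k+6\ \le\ n+12\ell .$$

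(*b*) Under **A1**, a $k$-assignable design with at most $n+(k+1)s+7k+6\le n+\ell+7k+6$ links can be computed in time polynomial in $n$ and $k$.

(*c*) If $k\le n-4$ and some $\bar A_{-h}$ satisfies the hypotheses of Theorem 1, then
$$n+k\ \le\ \ell^{\rm pp}\ \le\ n+2k+3 .$$
Every connected symmetric pattern with all self-loops has such a state $h$. ◇

In particular, $\ell^{\rm pp}=\Theta(n+\ell)$ with absolute constants, and $\ell^{\rm pp}=(1+o(1))n$ whenever $\ell=o(n)$. In the latter regime, replicating a static design is suboptimal by a factor of at least $(1-o(1))(k+1)$. In part (*c*) only the pattern is symmetric; its entries remain independent parameters.

### C. The total cost and a matching example

Procedure 1 uses three components per link. The links of Step 3 can instead share devices at the hub, at the price that one failure removes several links. Balancing these two effects gives the following bound.

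*Theorem 4:* For every pattern on $n\ge7$ states and every $k\ge0$,
$$\max\{n+k,\ c\}\ \le\ c^{\rm pp}\ \le\ 2n+5\sqrt{(k+1)n}+12c .$$
In particular, $c^{\rm pp}=\Theta(n+c)$. ◇

The *star* is the pattern with one center, $n-1$ leaves, arcs in both directions between the center and each leaf, and all self-loops. It is strongly connected and satisfies **A1**.

*Theorem 5:* For the star, $c=3(k+1)$. Every $k$-stabilizing design for the star has at least $n+k-1$ actuators and sensors in total, and
$$c^{\rm pp}\ge2n+2k-1 .$$
Consequently, $c^{\rm pp}=(2+o(1))n$ for the star when $k=o(n)$. ◇

*Remark 2:* The optimal cost of [1] is therefore out of reach for static feedback on the star, even if the goal is weakened to stabilization of almost all realizations. The obstruction occurs on an open set of strongly coupled realizations. Individual plants may be stabilizable at a lower cost. ◇

## V. Illustrative example

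Consider the pattern of the IEEE 5-bus model in [1, Sec. V]. It has $n=18$ states, all with self-loops. States $11$ and $13$ are sources, and the other sixteen states form one SCC, which contains the head of the arc $13\to12$. Here $\ell=2(k+1)$. For $k=1$, the design in [1] has four links. They are used there to stabilize one realization, but they cannot assign eighteen poles.

Take $h=11$. Adding the arc $12\to13$ makes the pattern outside the hub strongly connected, and the self-loops give it a cycle cover. For $k\le14$, place $k+1$ links at $(13,12)$ and $k+1$ links at $(11,11)$. Then place one link at each of any $20+k$ off-diagonal positions in row $11$ and column $11$. With separate devices for each link, Theorems 1 and 2 show that this design is $k$-assignable. The numbers of links compare as follows.

| $k$ | No fixed modes, $2(k+1)$ | Static lower bound, $18+k$ | Design above, $22+3k$ | Replicated static design, at least $18(k+1)$ |
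|---|---|---|---|---|
| 1 | 4 | 19 | 25 | 36 |
| 5 | 12 | 23 | 37 | 108 |
| 14 | 30 | 32 | 64 | 270 |

## VI. Conclusions and further research

For every zero pattern, resilient static pole placement costs, up to a constant factor, the state dimension plus the cost of avoiding resilient fixed modes. The coefficient of $n$ is $1$ for links and, in the worst case, $2$ for all components.

We have not determined the coefficient of $k$ in Theorem 3(*c*), which lies between $1$ and $2$. We also do not know whether the square-root term in Theorem 4 is needed. Finally, Theorem 2 uses a high-gain argument and gives no bound on the gain. The trade-off between redundancy and gain magnitude remains to be studied.

## APPENDIX

*Proof of Theorem 1:* Let $X=(x_{ij})$ have independent indeterminates at the positions of $\bar M$ and zeros elsewhere. Assume that vertex $1$ has a self-loop, and let $\chi=\det(zI-X)$.

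*Step 1: $\chi$ is irreducible in $\mathbb C[z,X]$.* Statements of this kind are classical (cf. [19]); we include a proof. Suppose $\chi=\varphi\psi$ with both factors nonconstant. Since $\chi$ is homogeneous and monic in $z$, we may take both factors to be homogeneous and monic in $z$.

For $t\in(\mathbb C^*)^N$, the substitution $x_{ij}\mapsto t_ix_{ij}/t_j$ fixes $\chi$. It permutes the finitely many monic divisors of $\chi$, and it fixes each of them because $(\mathbb C^*)^N$ is connected. Hence every monomial of either factor has the same degree in the variables of row $i$ as in those of column $i$.

The polynomial $\chi$ has degree one in the variables of row $i$, so exactly one factor involves that row. Assign $i$ to this factor. Every arc lies on a cycle, so every variable $x_{ij}$ occurs in $\chi$, and hence in a factor. That factor involves row $i$ and column $j$, and therefore also row $j$. Thus $i$ and $j$ are assigned to the same factor. By connectivity, all vertices are assigned to one factor, and the other factor is a positive power of $z$. Then $\det X\equiv0$, contradicting the existence of a cycle cover.

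*Step 2: varying the first row permutes the eigenvalues arbitrarily.* Let $\nu_j$ be the cofactor of the $(1,j)$ entry of $zI-X$. It depends only on $z$ and the variables $X'$ outside row $1$. With $J=\{j:(1,j)\in\bar M\}$, we have $1\in J$ and
$$\chi=z\nu_1-\sum_{j\in J}x_{1j}\nu_j . \tag{1}$$
By Step 1, the $\nu_j$, $j\in J$, have no common nonconstant factor. By Gauss's lemma and Bézout's identity, they generate an ideal that contains a nonzero polynomial in $X'$ alone. Fix a complex value of $X'$ at which that polynomial is nonzero. The $\nu_j(z)$, $j\in J$, then have no common root.

Let $\Lambda$ be the span of $z\nu_1$ and the $\nu_j$, $j\in J$. The polynomial $z\nu_1$ is monic of degree $N$, and the others have smaller degree. Thus $\Lambda$ is a linear system of degree $N$ on $\mathbb P^1$ without base points. The map $\mathbb P^1\to\mathbb P^{\dim\Lambda-1}$ that it defines is birational onto its image, because $z=(z\nu_1)/\nu_1$ is a ratio of two members of $\Lambda$. This is where the self-loop is used. The image is an irreducible curve of degree $N\ge2$ that lies in no hyperplane. In particular, the ambient dimension is at least two.

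Let $\mathcal U$ be the set of monic members of $\Lambda$ of degree $N$ with distinct roots. By (F3), the monodromy group of the roots over $\mathcal U$ is the full symmetric group. By (1), each $\pi\in\mathcal U$ is the characteristic polynomial of $X$ for some value of the first row.

*Step 3: the minors.* For a root $\lambda$ of $\pi\in\mathcal U$, the vector $(\nu_1(\lambda),\dots,\nu_N(\lambda))^{\mathsf T}$ is the first column of $\operatorname{adj}(\lambda I-X)$. It is nonzero by Step 2, so it is an eigenvector. Fix a nonempty $R\subseteq[N]$, and consider the covering space
$$\mathcal U_R=\{(\pi,S):\ \pi\in\mathcal U,\ S\text{ is a set of }|R|\text{ roots of }\pi\}.$$
It is a connected complex manifold, since the monodromy is transitive on subsets of a given size. The function
$$\Delta_R(\pi,S)=\big(\det[\nu_i(\lambda)]_{i\in R,\lambda\in S}\big)^2$$
is holomorphic on $\mathcal U_R$. It is not identically zero, because the rows indexed by $R$ of an invertible eigenvector matrix are independent. Its zero set, and the projection of that set to $\mathcal U$, therefore have measure zero. Choosing $\pi$ outside these finitely many projections gives a spectrally uniform complex matrix with pattern $\bar M$.

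The set of spectrally uniform matrices in $\mathbb C^{\bar M}$ is constructible by Chevalley's theorem, and it is open in the Euclidean topology. Being nonempty, it contains the complement of the zero set of a nonzero polynomial. That polynomial does not vanish identically on $\mathbb R^{\bar M}$, which proves the theorem. ■

*Proof of Theorem 2:* We linearize at a degenerate gain, following the method of [9]–[11]. Let $N=n-1$, and put the hub first:
$$A=\begin{bmatrix}a&r^{\mathsf T}\\ q&M\end{bmatrix}.$$
The entry $a$, the entries $r_j$ for $j\in J$, and the entries $q_i$ for $i\in I$ can be changed freely, where $I,J\subseteq[N]$ and $|I|+|J|\ge N+3$. We have
$$\det(zI_n-A)=(z-a)\chi_M(z)-\Phi(r,q),\qquad \Phi(x,y)=x^{\mathsf T}\operatorname{adj}(zI_N-M)\,y,$$
where $\chi_M$ is the characteristic polynomial of $M$. By division, any real monic target can be written as $(z-a')\chi_M-\omega$, with $a'$ and $\omega$ real and $\deg\omega<N$. It therefore suffices to solve
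$$\Phi(r+x,q+y)=\omega,\qquad x\in\mathbb R^J,\quad y\in\mathbb R^I. \tag{2}$$

Let $\lambda_l$ be the eigenvalues of $M$, let $V$ be an eigenvector matrix with columns $v_l$, and let $w_l^{\mathsf T}$ be the rows of $V^{-1}$. By Jacobi's identity for complementary minors, all minors of $V^{-1}$ are also nonzero. Moreover,
$$\Phi(x,y)=\sum_{l=1}^N(x^{\mathsf T}v_l)(w_l^{\mathsf T}y)\,\pi_l,\qquad \pi_l=\prod_{m\ne l}(z-\lambda_m), \tag{3}$$
and the $\pi_l$ form a basis of the complex polynomials of degree less than $N$.

The interval $[N-|I|+1,\ |J|-1]$ lies in $[1,N-1]$ and contains at least two integers, hence an even one. Choose a set $S\subset[N]$ of that size whose eigenvalues are closed under conjugation, taking conjugate pairs first and then real eigenvalues. With $T=[N]\setminus S$, we have
$$|S|<|J|,\qquad |T|<|I| .$$

The space $\{x\in\mathbb C^J:x^{\mathsf T}v_l=0\text{ for }l\in S\}$ is invariant under conjugation, so it is spanned by its real vectors. For $m\in T$, the functional $x^{\mathsf T}v_m$ is not identically zero on this space, because the restrictions to $J$ of any $|S|+1$ columns of $V$ are independent. A real vector space is not a finite union of proper subspaces. Hence there is $x_0\in\mathbb R^J$ with $x_0^{\mathsf T}v_l=0$ exactly for $l\in S$. In the same way, there is $y_0\in\mathbb R^I$ with $w_l^{\mathsf T}y_0=0$ exactly for $l\in T$.

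By (3), $\Phi(x_0,y_0)=0$, and the derivative of $\Phi$ at this point is
$$(\xi,\eta)\mapsto\sum_{l\in S}(\xi^{\mathsf T}v_l)(w_l^{\mathsf T}y_0)\pi_l+\sum_{l\in T}(x_0^{\mathsf T}v_l)(w_l^{\mathsf T}\eta)\pi_l .$$
On $\mathbb C^J\times\mathbb C^I$ this map has rank $N$, again because the minors of $V$ and $V^{-1}$ are nonzero. Its matrix in the standard bases is real, so it also has rank $N$ on $\mathbb R^J\times\mathbb R^I$.

Apply the implicit function theorem at $(x',y',\varepsilon)=(x_0,y_0,0)$ to the equation
$$\Phi(x'+\varepsilon r,\ y'+\varepsilon q)-\varepsilon^2\omega=0 .$$
For small $\varepsilon\neq0$ it has a solution $x'\in\mathbb R^J$, $y'\in\mathbb R^I$. By bilinearity, $x=x'/\varepsilon$ and $y=y'/\varepsilon$ solve (2). ■

*Proof of Lemma 1:* By (F1), add at most $s$ arcs to make the digraph strongly connected. Choose a root, a spanning tree directed away from it, and a spanning tree directed towards it. In each tree, the $n-1$ non-root vertices have at most $n-2$ children in total. Hence some non-root vertex $h$ has at most one child in the two trees together.

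Delete $h$. If it had a child in one of the trees, join that child to the parent of $h$ by an arc oriented as in that tree. Both trees now span the remaining vertices, so these vertices induce a strongly connected digraph. ■

*Proof of Lemma 2:* We use uncrossing and Edmonds' greedy construction for submodular functions [20]. Call a pair $(R,Q)$ of subsets of $[n]$ a *barrier* if $h\in Q$, $|R|=|Q|$, and the rectangle $R\times([n]\setminus Q)$ is disjoint from $\bar A$. Its *cost* is the number of elements of $\mathcal L$ in that rectangle.

For $X\subseteq[n]$, let $g(X)$ be the least cost of a barrier with $R\cap X=\emptyset$, or $\infty$ if there is none. The function $g$ is nondecreasing, with $g(\emptyset)=0$ and $g([n])=\infty$. We first show that
$$g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)\qquad\text{if } g(X)+g(Y)\le3k. \tag{4}$$

Take optimal barriers $(R_1,Q_1)$ for $X$ and $(R_2,Q_2)$ for $Y$. Form the pairs $(R_1\cap R_2,Q_1\cap Q_2)$ and $(R_1\cup R_2,Q_1\cup Q_2)$. Every position lies in at most as many of the two new rectangles as of the two old ones. So the new rectangles avoid $\bar A$, and their total cost is at most $g(X)+g(Y)\le3k$.

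After the elements of $\mathcal L$ in the new rectangles are deleted, a perfect matching remains. Therefore $|R_1\cap R_2|\le|Q_1\cap Q_2|$ and $|R_1\cup R_2|\le|Q_1\cup Q_2|$. The left sides and the right sides have equal sums, so both inequalities are equalities. The new pairs are thus barriers, and their row sets avoid $X\cup Y$ and $X\cap Y$, respectively. This proves (4).

Put $\gamma_i=\min\{g([i]),2k+1\}$, with $\gamma_0=0$, and $\alpha_i=\gamma_i-\gamma_{i-1}$. The $\alpha_i$ are nonnegative integers with sum $2k+1$. We claim that
$$\sum_{i\in X}\alpha_i\le g(X)\qquad\text{if }g(X)\le k. \tag{5}$$
We use induction on $|X|$, the empty case being trivial. Let $i=\max X$ and $X'=X\setminus\{i\}$. It suffices to show $\alpha_i\le g(X)-g(X')$. If $g([i-1])\ge2k+1$, then $\alpha_i=0$. Otherwise (4) applies to $X$ and $[i-1]$, and gives
$$\alpha_i\le g([i])-g([i-1])\le g(X)-g(X').$$

List rows $i_1,\dots,i_{2k+1}$, with row $i$ repeated $\alpha_i$ times. The same construction for the transposes of $\bar A$ and $\mathcal L$ gives a list of columns $j_1,\dots,j_{2k+1}$. Let $\mathcal B$ consist of the positions $(i_t,j_t)$.

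Suppose that at most $k$ deletions leave no perfect matching outside the hub. By (F2), there are $R,Z\subseteq[n]\setminus\{h\}$ with $|R|+|Z|=n$ such that $R\times Z$ avoids $\bar A$ and all surviving elements. Let $d\le k$ be the number of elements of $\mathcal L$ in $R\times Z$. Then $(R,[n]\setminus Z)$ is a barrier of cost $d$, so $g([n]\setminus R)\le d$. By (5), at most $d$ of the $i_t$ lie outside $R$. Symmetrically, at most $d$ of the $j_t$ lie outside $Z$.

Hence $R\times Z$ contains at least $2k+1-2d$ elements of $\mathcal B$. The number of deleted elements is then at least $d+(2k+1-2d)\ge k+1$, a contradiction. ■

*Proof of Theorem 3:* *Lower bounds.* A $k$-assignable design is $k$-resilient, so $\ell^{\rm pp}\ge\ell$. A polynomial map from $\mathbb R^m$ to $\mathbb R^n$ is not onto if $m<n$. So at least $n$ links must survive every failure, and $\ell^{\rm pp}\ge n+k$.

*Two properties of $k$-resilient designs.* If no surviving link has its row in a given source SCC, then that SCC is an unchanged diagonal block in a block triangular form of $A+G$. Its eigenvalues are then fixed. Hence each source needs $k+1$ links in its rows, and similarly each sink needs $k+1$ links in its columns. This gives
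$$\ell\ge(k+1)s\ge k+1. \tag{6}$$

Also, $\bar A\cup E$ has a cycle cover after every failure, since otherwise $0$ is an eigenvalue of every $A+G$. If at most $3k$ links are deleted from three copies of a $k$-resilient design, one copy loses at most $k$. So the multiset $\mathcal L$ in Step 2 satisfies the hypothesis of Lemma 2.

*Correctness of Procedure 1.* Suppose that at most $k$ links from Steps 1 and 2, and at most $f$ links from Step 3, are lost. A link at $(h,h)$ survives. Step 3 places $(n+1)\mu+f+1$ links, with at most $\mu$ at any position. More than $(n+1)\mu$ of them survive, so they occupy at least $n+2$ positions.

Let $E_0$ be the set of surviving positions outside row $h$ and column $h$. By Steps 1 and 2, the pattern $\bar M=(\bar A\cup E_0)_{-h}$ is strongly connected and has a self-loop and a cycle cover. By Theorem 1, there is a nonzero polynomial $\theta$ on $\mathbb R^{\bar M}$ such that $\theta(M)\ne0$ implies that $M$ is spectrally uniform.

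The map $(A,G_0)\mapsto(A+G_0)_{-h}$ from $\mathbb R^{\bar A}\times\mathbb R^{E_0}$ to $\mathbb R^{\bar M}$ is onto. Thus $\theta((A+G_0)_{-h})$ is a nonzero polynomial in $(A,G_0)$. For almost all $A$, some real $G_0$ makes it nonzero, and Theorem 2 applies to $A+G_0$. There are only finitely many sets of lost links, so almost all $A$ work for all of them. With $f=k$ and separate devices for each link, the design is therefore $k$-assignable.

*Counting.* We have $\mu\le1+f/(n-3)$, and $n+1\le2(n-3)$ for $n\ge7$. So Step 3 uses
$$(n+1)\mu+f+1\le n+2+3f \tag{7}$$
links. Step 1 uses at most $(k+1)(s+3)$. Step 2 uses at most $k+1$ under **A1**, and $3\ell+2k+1$ otherwise. Adding these with $f=k$ and using (6) gives the bounds in (*a*) and (*b*). Under **A1**, the procedure needs only Lemma 1 and one perfect matching, so it runs in polynomial time.

For (*c*), the pattern $\bar A_{-h}$ needs no added links. Use only Step 3, with $f=k$ and hence $\mu=1$, and $k+1$ links at $(h,h)$. The total is $(n+k+2)+(k+1)$. For a connected symmetric pattern with all self-loops, take $h$ to be a leaf of a spanning tree. ■

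*Proof of Theorem 4:* The lower bound follows as in Theorem 3. For the upper bound, put
$$b=\Big\lceil\sqrt{n/(6(k+1))}\Big\rceil$$
and run Procedure 1 with $f=kb$. Modify the devices of Step 3 as follows. Divide its links in row $h$ into groups of $b$, the last possibly smaller, and let each group share one actuator at $h$. Divide its links in column $h$ likewise, and let each group share one sensor at $h$. Every link keeps its own device at the other end.

A failure now removes at most $kb$ links of Step 3 and at most $k$ other links. By the preceding proof, the design is $k$-assignable.

By (7), Step 3 has $m\le n+2+3kb$ links. With their devices, they cost at most
$$2m+\frac mb+2\ \le\ 2n+6kb+\frac nb+3k+8\ \le\ 2n+2\sqrt{6(k+1)n}+9k+8 .$$
By (6), Steps 1 and 2 have at most $4\ell+5k+4$ links, each costing three components. The total is at most
$$2n+5\sqrt{(k+1)n}+12\ell+24k+20 .$$
Every $k$-resilient design has at least $k+1$ actuators and $k+1$ sensors, so $c\ge\ell+2(k+1)$. This gives the stated bound. Since $\sqrt{(k+1)n}\le(n+c)/2$, it also gives $c^{\rm pp}=\Theta(n+c)$. ■

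*Proof of Theorem 5:* The star is strongly connected and has a cycle cover. By the criterion of [3] (see [1, Theorem 1]), one link at the diagonal position of the center leaves no structurally fixed mode. So $k+1$ such links with separate devices form a $k$-resilient design. Together with $c\ge\ell+2(k+1)\ge3(k+1)$, this gives $c=3(k+1)$.

Now suppose a design has at most $n+k-2$ actuators and sensors. Some failure leaves at most $n-2$ of them. Let $P$ and $Q$ be the sets of leaves that are still actuated and still measured, and put $t=|P\cap Q|$. The number of leaves outside $P\cup Q$ is
$$n-1-|P|-|Q|+t\ \ge\ t+1 .$$
Let $U$ consist of $t+1$ of these leaves.

Label the center $0$, and write $d_i=A_{ii}$ for each leaf $i$. Consider the nonempty open set of realizations in which, for all distinct leaves $i,j$,
$$|d_i|<n,\qquad |d_i-d_j|>1,\qquad |A_{0i}A_{i0}|>n(n+1)^n. \tag{8}$$
Fix any attainable $G$. Let $\chi$ be the characteristic polynomial of $A+G$, and let $\beta$ be that of its principal submatrix on $P\cap Q$. Thus $\beta$ is monic of degree $t$, with $\beta=1$ if $t=0$.

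For $i\in U$, row $i$ and column $i$ of $d_iI-A-G$ vanish except at the center. Expand the determinant along them. In the remaining block, which is indexed by the other leaves, a leaf outside $P$ has no off-diagonal entry in its row. A leaf outside $Q$ has none in its column. In both cases the diagonal entry is unchanged by $G$. Hence
$$\chi(d_i)=-A_{0i}A_{i0}\,\beta(d_i)\prod_{\substack{j\text{ a leaf},\ j\ne i\\ j\notin P\cap Q}}(d_i-d_j).$$

If all roots of $\chi$ lie in the unit disc, then $|\chi(d_i)|\le(n+1)^n$. By (8), $|\beta(d_i)|<1/n$ for all $i\in U$. Lagrange's formula for the leading coefficient of $\beta$ now gives
$$1=\Bigg|\sum_{i\in U}\frac{\beta(d_i)}{\prod_{j\in U\setminus\{i\}}(d_i-d_j)}\Bigg|<\frac{t+1}{n}<1,$$
a contradiction. So no realization satisfying (8) can be stabilized after this failure, and the design is not $k$-stabilizing.

A $k$-assignable design is $k$-stabilizing and has at least $n+k$ links. Hence $c^{\rm pp}\ge(n+k-1)+(n+k)$. The last assertion follows from Theorem 4. ■
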